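# Parallel Greedy Sparse Optimization: Nearly Tight Iteration Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines, up to logarithmic factors, how many iterations an ℓ₁-regularized problem requires when each iteration may bring at most $P$ new coordinates into use, as in parallel greedy coordinate descent. Let the loss be convex and smooth, the data columns have unit norm, and the solution have $s$ nonzero entries. Let the objective grow quadratically with constant $\mu$ over vectors with $\tilde O(s/\mu)$ nonzero entries, and let $\rho$ bound the spectral radii of the $s\times s$ principal submatrices of the Gram matrix. We give a randomized greedy method that, knowing these parameters and solving small restricted problems exactly, reaches relative error $\varepsilon$ in**

$$\tilde O\Big(\Big[\frac{s}{\mu P}+\min\Big\{\sqrt{\rho/\mu},\ (s/\mu)^{1/3},\ s\Big\}\Big]\log\frac2\varepsilon\Big)$$

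**expected iterations. The speedup is linear in $P$ until the second term takes over, however large $\rho$ is. For LASSO with $s\ge2$, $\mu\le1/2$, $\rho\ge3$ and sufficiently many columns, we prove that the bracket is a lower bound, up to a constant, for every method whose queries and output involve only the coordinates it has brought into use.**

***Keywords*—sparse optimization, LASSO, greedy coordinate selection, parallel and distributed computing, lower bounds**

## I. Introduction

Greedy methods suit large sparse problems because they work with few coordinates. When the columns of the data are spread over a cluster, however, choosing one coordinate per synchronization leaves most of the network idle. Peng, Yan and Yin [1] therefore proposed GRock, which updates $P$ greedily chosen coordinates at once. They proved a $1/k$ rate, with a constant that depends on the ambient dimension, provided that a block spectral radius $\rho_P$ is below 2. Their experiments showed more: the iteration count fell as $P$ grew, and they attributed the efficiency of greedy selection to a reduction of the effective dimension.

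This paper asks how far that behavior can go. Can the iteration count depend on the sparsity rather than the dimension and also decrease like $1/P$? Is near-orthogonality needed for this? At which $P$ must the gain stop? We answer these questions with an upper bound (Theorem III.4) and a lower bound (Theorem IV.1) that agree up to logarithmic factors. For example, if the restricted growth constant is bounded below, the complexity is $s/P+\min\{\sqrt\rho,s^{1/3}\}$. Linear speedup is then available up to $P\approx s^{2/3}$ with no bound on $\rho$, and up to $P\approx s$ when $\rho$ is bounded.

The upper bound uses a new selection rule. Each coordinate accumulates its GRock merit over time and is selected when the total passes a random threshold of its own. Correlated coordinates accumulate merit together, but the one with the lowest threshold enters first, and its entry removes the merit of the others.

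One existing approach selects several coordinates by their current merits or at random [1]–[4]. Its guarantees deteriorate with a spectral radius or coherence parameter, and Section III-B shows that selecting the $P$ best merits can give no speedup at all. Sequential greedy methods are better understood [5], [6]. With full correction, they need $O((s/\mu)\log(1/\varepsilon))$ iterations [7], [8], which corresponds to $P=1$ here. The distributed Frank–Wolfe method [9] also adds one column per iteration. Geometric rates with sparse iterates are known under restricted eigenvalue and noise conditions [10], [11], with a square-root dependence on the condition number in [10]. Those analyses do not restrict how many coordinates enter at a time.

Another approach uses unrestricted matrix-vector products or gradients. Cube-root complexities were recently obtained in that setting for matrix games [12] and for minimization over the $\ell_1$ ball [13]–[15]. These methods may query dense vectors, so they do not address the dependence on $P$. Our contribution is to attain the least number of sequential steps and the least number of selected coordinates simultaneously, and to show that both are necessary.

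Several ideas are borrowed. Favoring repeatedly violated constraints is due to Clarkson [16]; see [17] for distributed versions. His sample sizes grow with the dimension of the dual problem, whereas ours depend on $s/\mu$. Separating large from small violations follows width reduction [18]. We also use the covering argument of [19] and the pruning step of [20]. One of our two hard instances is Nesterov's chain [21], used for feature-partitioned problems in [22], which we widen and hide at random in the spirit of [23].

## II. Problem formulation and iteration model

We consider

$$\min_{\mathbf x\in\mathbb R^n}F(\mathbf x)=\lambda\|\mathbf x\|_1+L(\mathbf A\mathbf x,\mathbf b),\tag{1}$$

where $\lambda\ge0$, $n\ge2$, and $\mathbf A\in\mathbb R^{m\times n}$ has unit columns $\mathbf a_j$. The loss $L(\cdot,\mathbf b)$ is convex with a Lipschitz gradient, and we scale $F$ so that the Lipschitz constant is 1. We assume that $F$ attains its minimum on every coordinate subspace, and we fix a minimizer $\mathbf x^*$ of (1). LASSO is the case $L=\frac12\|\mathbf A\mathbf x-\mathbf b\|^2$. Unmarked norms are Euclidean, and logarithms have base 2.

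A *$P$-parallel method* builds active sets $\emptyset=V_0\subseteq V_1\subseteq\cdots$ with $|V_i\setminus V_{i-1}|\le P$. Before choosing $V_i$ in iteration $i$, it may evaluate $L(\mathbf A\mathbf x,\mathbf b)$ and its *entire* gradient in $\mathbf x$ at any number of points supported on $V_{i-1}$. It may randomize and compute without limit. Its output after $\tau$ iterations is supported on $V_\tau$.

For LASSO, this means that the method knows $\|\mathbf b\|$, $\mathbf A^\top\mathbf b$, and $\mathbf A^\top\mathbf a_j$ for each active $j$. The class contains GRock, Shotgun [2], block-greedy descent [3], and pursuit and working-set methods that add at most $P$ coordinates at a time.

Let $\rho_k$ be the largest eigenvalue among the principal submatrices of $\mathbf A^\top\mathbf A$ of order at most $k$. This is the block spectral radius of [1] when each block is one column. Given $1\le s\le n$, $0<\mu\le1$ and $\rho\ge1$, put

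$$\Gamma=\frac s\mu,\qquad D=\min\Big\{\sqrt{\rho/\mu},\ \Gamma^{1/3},\ s\Big\},\qquad \bar s=C_0\,\Gamma\log^8(2n\Gamma),\tag{2}$$

where $C_0$ is an absolute constant. Our conditions are:

a. *sparsity:* $\mathbf x^*$ has at most $s$ nonzero entries;

b. *restricted growth:* $F(\mathbf x)-F(\mathbf x^*)\ge\frac\mu2\|\mathbf x-\mathbf x^*\|^2$ whenever $\mathbf x$ has at most $\bar s$ nonzero entries and $F(\mathbf x)\le F(0)$;

c. *correlation:* $\rho_s\le\rho$.

Condition c always holds with $\rho=s$. For LASSO, condition b holds for all $\lambda$ and $\mathbf b$ if the principal submatrices of $\mathbf A^\top\mathbf A$ of order at most $s+\bar s$ have no eigenvalue below $\mu$; see (5). The notation $\tilde O$ hides powers of $\log(2n\Gamma)$.

## III. Approach: greedy selection by accumulated merits

### A. Merits

For $W\subseteq\{1,\dots,n\}$, let $\mathbf x(W)$ minimize $F$ over the vectors supported on $W$. Define

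$$\mathbf y(W)=\nabla L(\mathbf A\mathbf x(W),\mathbf b),\qquad \Delta(W)=F(\mathbf x(W))-F(\mathbf x^*),\qquad v_j(W)=\big(|\mathbf a_j^\top\mathbf y(W)|-\lambda\big)_+ .$$

The *merit* $v_j(W)$ vanishes for $j\in W$. For $j\notin W$, it is the magnitude of the GRock potential of coordinate $j$ at $\mathbf x(W)$.

**Lemma III.1.** *Let $W\subseteq W'$ and $U\subseteq W'$. Then*

*(a) $\|\mathbf y(W)-\mathbf y(W')\|^2\le2(\Delta(W)-\Delta(W'))$;*

*(b) $\Delta(W)\le\sum_j|x_j^*|\,v_j(W)$;*

*(c) $\sum_{j\in U}v_j(W)^2\le2\rho_{|U|}(\Delta(W)-\Delta(W'))$.*

All proofs are in the supplementary material at the end of the paper.

### B. Example: current merits can give no speedup

Consider the rule that adds the $P$ largest merits to $W$ and then recomputes $\mathbf x(W)$. Take the square loss, $\lambda=0$, and $s/2$ mutually orthogonal groups of columns. Each group has its own orthonormal vectors $\mathbf g,\mathbf h,\mathbf f,\mathbf f_1,\dots,\mathbf f_P$ and the columns

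$$\mathbf a_\pm=\tfrac12\mathbf g\pm\tfrac{\sqrt3}2\mathbf f,\qquad \mathbf a_j=0.6\,\mathbf g+\sqrt{0.32}\,(\mathbf h+\mathbf f_j),\quad j=1,\dots,P.$$

The group contributes $\alpha\mathbf g=\alpha(\mathbf a_++\mathbf a_-)$ to $\mathbf b$, where the numbers $\alpha\in[1,1.1]$ are distinct across groups. Condition b holds with $\mu=1/5$ (Supplement A), and $\mathbf x^*$ is supported on the columns $\mathbf a_\pm$.

In an untouched group, the $P$ other columns have merit $0.6\alpha\ge0.6$. The columns $\mathbf a_\pm$ have merit at most $\alpha/2\le0.55$, both before and after those $P$ columns are selected. The rule therefore spends one iteration on each group and selects nothing from the support of $\mathbf x^*$ for $s/2$ iterations, for every $P$. The method below reaches any fixed relative error in $\tilde O(s/P+s^{1/3})$ expected iterations.

### C. Halving the objective gap

Algorithm 1 receives a set $W_0$ and a bound $\bar\Delta\ge\Delta(W_0)$, and it halves the bound. Here $C_1$ is an absolute constant.

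**Algorithm 1** Epoch$(W_0,\bar\Delta;\Gamma,D,k)$

1. Set $\Lambda=\lceil\log n\rceil$, $H=4\Lambda+1$, $T=\lceil40HD\rceil$, $\gamma=\frac{T}{30H}\sqrt{\bar\Delta/\Gamma}$, and $M=\lceil C_1\Gamma\log^7(2n\Gamma)\rceil$.
2. For each $j$, set $c_j=0$ and independently draw a level $h_j\in\{0,\dots,\Lambda\}$ with $\Pr(h_j\le i)=2^{i-\Lambda}$.
3. **For** $t=0,\dots,T-1$, do lines 4–7.
4. &emsp;Compute $\mathbf x(W_t)$ and the merits $v_j^t=v_j(W_t)$.
5. &emsp;Update $c_j\leftarrow c_j+\min\{v_j^t/\gamma,\,1\}$ for every $j$.
6. &emsp;Set $W_{t+1}=W_t\cup\{\text{indices of the }k\text{ largest merits}\}\cup\{j:c_j\ge4h_j\}$.
7. &emsp;If $|W_{t+1}\setminus W_0|>M$, start again from line 2. Otherwise activate the new indices, $P$ per iteration.
8. Return $W_T$.

Once $c_j$ reaches $4h_j$, index $j$ is selected and its merit stays zero. Hence

$$c_j\le4h_j+1\le H\quad\text{throughout.}\tag{3}$$

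Thus no coordinate of the solution can be overlooked for long, which gives the first lemma below. The second lemma shows that few coordinates reach their thresholds. Both concern one pass through the $T$ steps with the restart test in line 7 ignored.

**Lemma III.2.** *Let $z_j=|x_j^*|$ for $j\notin W_0$ and $z_j=0$ otherwise. Assume $\Delta(W_0)\le\bar\Delta$, $\|\mathbf z\|_1^2\le2\Gamma\bar\Delta$, $D\ge1$, $k\ge1$, and one of the following:*

*(i) $D\ge\Gamma^{1/3}$;*

*(ii) condition a holds and $D\ge s$;*

*(iii) conditions a and c hold, $\|\mathbf z\|^2\le2\bar\Delta/\mu$, $D\ge\sqrt{\rho/\mu}$, and $k=\lceil s/D\rceil$.*

*Then $\Delta(W_T)\le\bar\Delta/2$ for every outcome of the levels.*

**Lemma III.3.** *Assume $\Delta(W_0)\le\bar\Delta$, $\Gamma,D,k\ge1$, and $kD\le2\Gamma$. If $C_1$ is large enough, then $|W_T\setminus W_0|\le M$ with probability at least $1/2$.*

Lemma III.3 requires nothing of $\mathbf A$ beyond unit columns. Its difficulty is that the merits depend on the levels. The proof shows that the whole vector of accumulated merits has an approximate description with $\tilde O(\Gamma)$ bits, which permits a union bound.

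### D. The complete method

Algorithm 2 repeats the epochs. It prunes periodically, so that the size of the working set does not depend on the accuracy.

**Algorithm 2** Accumulated-merit selection

1. Take $\Gamma,D$ from (2). Set $k=\lceil s/D\rceil$, $J=\lceil2\log(9\Gamma)\rceil$, $W=\emptyset$, and $\bar\Delta=2\Gamma\max_jv_j(\emptyset)^2$. If $\bar\Delta=0$, return $0$.
2. **Repeat** lines 3–4 a total of $2+\lceil2\log(1/\varepsilon)/\log(9\Gamma)\rceil$ times.
3. &emsp;Do $J$ times: $W\leftarrow\text{Epoch}(W,\bar\Delta;\Gamma,D,k)$, then $\bar\Delta\leftarrow\bar\Delta/2$.
4. &emsp;Keep in $W$ only the indices of the $s$ entries of $\mathbf x(W)$ that are largest in magnitude (all of $W$ if $|W|\le s$). Set $\bar\Delta\leftarrow9\Gamma\bar\Delta$.
5. Return $\mathbf x(W)$.

**Theorem III.4.** *Assume conditions a–c, and let $P\ge1$ and $0<\varepsilon<1$. Algorithm 2 is a $P$-parallel method whose working set never has more than $\bar s$ elements. Its output satisfies*

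$$\|\mathbf x-\mathbf x^*\|\le\varepsilon\|\mathbf x^*\|,\qquad F(\mathbf x)-F(\mathbf x^*)\le\varepsilon^2\big(F(0)-F(\mathbf x^*)\big),$$

*and its expected number of iterations is*

$$O\Big(\Big[\frac{s}{\mu P}\log^7(2n\Gamma)+D\log n\Big]\log\frac{2\Gamma}\varepsilon\Big).$$

The epochs also apply without conditions a–c. This gives a counterpart of the $1/k$ theorem of [1] that needs no assumption on $\rho_P$ and depends only logarithmically on $n$.

**Corollary III.5.** *Suppose only that a bound $R\ge\|\mathbf x^*\|_1$ is known, and let $0<\varepsilon<R^2/2$. A $P$-parallel method finds $\mathbf x$ with $F(\mathbf x)-F(\mathbf x^*)\le\varepsilon$ in*

$$\tilde O\big(R^2/(\varepsilon P)+(R^2/\varepsilon)^{1/3}\big)$$

*expected iterations, where $\tilde O$ hides powers of $\log(2nR^2/\varepsilon)$.*

## IV. Lower bounds

The two terms in Theorem III.4 reflect different obstacles. The support can be hidden among $s/\mu$ columns that look identical until they are activated. It can also be arranged in about $D$ layers, each of which becomes visible only after the previous one has been reached.

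**Theorem IV.1.** *Let $s\ge2$, $0<\mu\le1/2$, $\rho\ge3$, $P\ge1$, $\lambda\ge0$, and $n\ge\max\{Ps^3,s/\mu\}$. Let $D$ be given by (2), and let*

$$\tau\le\frac1{312}\Big(\frac{s}{\mu P}+D\Big).$$

*For every $P$-parallel method, there is a LASSO problem with $n$ unit columns such that:*

- *its solution has at most $s$ nonzero entries;*
- *all eigenvalues of $\mathbf A^\top\mathbf A$ lie in $[\mu,\rho]$;*
- *with probability at least $3/4$, the output after $\tau$ iterations satisfies $\|\mathbf x-\mathbf x^*\|>\frac14\|\mathbf x^*\|$.*

These problems satisfy conditions a–c. By Markov's inequality, Algorithm 2 finishes with probability at least $1/2$ within twice its expected number of iterations. In the range of Theorem IV.1, the complexity of reaching any fixed relative error $\varepsilon\le1/4$ is therefore $s/(\mu P)+D$, up to logarithmic factors.

Corollary III.5 is nearly tight as well.

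**Corollary IV.2.** *There is an absolute constant $c>0$ with the following property. For all $P,\tau\ge1$, all sufficiently large $n$, and every $P$-parallel method, there is a LASSO problem with unit columns and $\mathbf x^*\ne0$ on which, with probability at least $3/4$, the output after $\tau$ iterations satisfies*

$$F(\mathbf x)-F(\mathbf x^*)\ge\frac{c\,\|\mathbf x^*\|_1^2}{\min\{P\tau,\tau^3\}}.$$

## V. Complexity analysis

Suppose that the columns are divided evenly, but otherwise arbitrarily, among $N$ nodes, and that each node knows $\mathbf b$. This is the column block distribution of [1]. Activating a coordinate means broadcasting its column, so every node can compute $\mathbf x(W)$ and $\mathbf y(W)$. Levels and accumulated merits are stored locally.

One step of Algorithm 1 then costs $O(mn/N)$ operations per node for the merits, one reduction to find the $k$ largest merits and count the new indices, and one restricted problem with at most $\bar s$ columns. In expectation, a complete run takes $\tilde O(D\log(2/\varepsilon))$ such steps and broadcasts $\tilde O((s/\mu)\log(2/\varepsilon))$ columns. Neither count depends on $N$ or on the partition. Table I lists the main regimes.

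TABLE I: complexity at fixed accuracy, up to logarithmic factors

| Regime | Iterations | Linear speedup up to |
|---|---|---|
| $\rho$ and $1/\mu$ bounded | $s/P+1$ | $P\approx s$ |
| $1/\mu$ bounded, $\rho$ unrestricted | $s/P+s^{1/3}$ | $P\approx s^{2/3}$ |
| $\rho$ bounded, $\mu\ge s^{-2}$ | $s/(\mu P)+1/\sqrt\mu$ | $P\approx s/\sqrt\mu$ |
| $\mu<s^{-2}$ | $s/(\mu P)+s$ | $P\approx1/\mu$ |

The restricted problems are assumed to be solved exactly. Their cost, which GRock does not incur, is not part of the iteration count. Our bounds thus concern synchronization and communication, and we make no claim about wall-clock time.

## VI. Conclusion

Under restricted growth, the iteration complexity of $P$-parallel sparse optimization is $s/(\mu P)+\min\{\sqrt{\rho/\mu},(s/\mu)^{1/3},s\}$ up to logarithmic factors, in the parameter range of Theorem IV.1. Near-orthogonality is not required for linear speedup. It only affects the value of $P$ at which the speedup ends.

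The upper bound is attained by a new selection rule, not by GRock itself, and it uses known bounds on $s$, $\mu$ and $\rho$. We have not shown that its logarithmic factors are necessary. The lower bound uses matrices with $m\ge n$, and it does not cover methods that evaluate gradients at dense points.

## References

[1] Z. Peng, M. Yan, and W. Yin, "Parallel and distributed sparse optimization," in *Asilomar Conference on Signals, Systems and Computers*, 2013.

[2] J. K. Bradley, A. Kyrola, D. Bickson, and C. Guestrin, "Parallel coordinate descent for $L_1$-regularized loss minimization," in *ICML*, 2011.

[3] C. Scherrer, A. Tewari, M. Halappanavar, and D. Haglin, "Feature clustering for accelerating parallel coordinate descent," in *NIPS*, 2012.

[4] E. Liu and V. N. Temlyakov, "The orthogonal super greedy algorithm and applications in compressed sensing," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

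[5] S. P. Karimireddy, A. Koloskova, S. U. Stich, and M. Jaggi, "Efficient greedy coordinate descent for composite problems," arXiv:1810.06999.

[6] H. Fang, Z. Fan, Y. Sun, and M. P. Friedlander, "Greed meets sparsity: Understanding and improving greedy coordinate descent for sparse optimization," in *AISTATS*, 2020.

[7] S. Shalev-Shwartz, N. Srebro, and T. Zhang, "Trading accuracy for sparsity in optimization problems with sparsity constraints," *SIAM J. Optim.*, vol. 20, 2010.

[8] T. Zhang, "Sparse recovery with orthogonal matching pursuit under RIP," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[9] A. Bellet, Y. Liang, A. Bagheri Garakani, M.-F. Balcan, and F. Sha, "A distributed Frank-Wolfe algorithm for communication-efficient sparse learning," arXiv:1404.2644.

[10] Q. Lin and L. Xiao, "An adaptive accelerated proximal gradient method and its homotopy continuation for sparse optimization," *Comput. Optim. Appl.*, vol. 60, 2015.

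[11] "Scalable estimation and inference for feature-distributed high-dimensional data," arXiv:2612.12417.

[12] I. Karmarkar, L. O'Carroll, and A. Sidford, "Solving matrix games with near-optimal matvec complexity," arXiv:2601.02347.

[13] Y. Ouyang, "An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball," arXiv:2609.10314.

[14] D. Martínez-Rubio, B. Bullins, C. Guzmán, and M. Molina, "Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization," arXiv:2609.21880.

[15] T. Loginov et al., "The complexity of convex optimization with mismatched geometry," arXiv:2609.32910.

[16] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. ACM*, vol. 42, 1995.

[17] S. Assadi, N. Karpov, and Q. Zhang, "Distributed and streaming linear programming in low dimensions," arXiv:1903.05617.

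[18] P. Christiano, J. A. Kelner, A. Mądry, D. A. Spielman, and S.-H. Teng, "Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs," in *STOC*, 2011.

[19] T. Zhang, "Covering number bounds of certain regularized linear function classes," *J. Mach. Learn. Res.*, vol. 2, 2002.

[20] D. Needell and J. A. Tropp, "CoSaMP: Iterative signal recovery from incomplete and inaccurate samples," *Appl. Comput. Harmon. Anal.*, vol. 26, 2009.

[21] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[22] Z. Chen, L. Luo, and Z. Zhang, "Communication lower bounds for distributed convex optimization: Partition data on features," arXiv:1612.00599.

[23] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *NIPS*, 2016.

## Supplementary material

### A. Proof of Lemma III.1 and details of the example

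Write $L(\cdot)$ for $L(\cdot,\mathbf b)$, and let $B(\mathbf p,\mathbf q)=L(\mathbf p)-L(\mathbf q)-\nabla L(\mathbf q)^\top(\mathbf p-\mathbf q)$. For a convex function with a 1-Lipschitz gradient [21, Theorem 2.1.5],

$$\tfrac12\|\nabla L(\mathbf p)-\nabla L(\mathbf q)\|^2\le B(\mathbf p,\mathbf q)\le\tfrac12\|\mathbf p-\mathbf q\|^2.\tag{4}$$

The optimality conditions on $W$ give $|\mathbf a_j^\top\mathbf y(W)|\le\lambda$ for $j\in W$, and $\lambda\|\mathbf x(W)\|_1+\mathbf y(W)^\top\mathbf A\mathbf x(W)=0$. Hence, for every $\mathbf x$,

$$F(\mathbf x)-F(\mathbf x(W))=B(\mathbf A\mathbf x,\mathbf A\mathbf x(W))+\sum_j\big(\lambda|x_j|+x_j\mathbf a_j^\top\mathbf y(W)\big).\tag{5}$$

The $j$th summand is at least $-|x_j|v_j(W)$, and so it is nonnegative for $j\in W$.

For (a), apply (5) with $W'$ in place of $W$ and with $\mathbf x=\mathbf x(W)$, and use (4). For (b), apply (5) with $\mathbf x=\mathbf x^*$. For (c), note that $|\mathbf a_j^\top\mathbf y(W')|\le\lambda$ for $j\in U$, so $v_j(W)\le|\mathbf a_j^\top(\mathbf y(W)-\mathbf y(W'))|$. Square, sum over $U$, and use (a). ∎

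Taking $W=\{1,\dots,n\}$ and $\mathbf x=0$ in (5) also gives

$$\Delta(\emptyset)\le\tfrac12\|\mathbf A\mathbf x^*\|^2\le\tfrac12\|\mathbf x^*\|_1^2.\tag{6}$$

For the example in Section III-B, consider one group. Let $p=x_++x_-$, let $\mathbf x'$ collect the other $P$ entries, and let $d$ be their sum. Then

$$\|\mathbf A\mathbf x\|^2=(p/2+0.6d)^2+\tfrac34(x_+-x_-)^2+0.32d^2+0.32\|\mathbf x'\|^2.$$

Since $p^2/2\le4(p/2+0.6d)^2+1.44d^2$, we obtain $\|\mathbf x\|^2\le5\|\mathbf A\mathbf x\|^2$, which gives $\mu=1/5$.

### B. Proof of Lemma III.2

Put

$$u_j^t=\min\{v_j^t/\gamma,1\},\qquad p_t=\Delta(W_t)-\Delta(W_{t+1}),\qquad O_t=\{j:z_j>0,\ v_j^t>\gamma\}.$$

By (3), $\sum_tu_j^t\le H$ for every $j$. In particular, each $j$ lies in at most $H$ of the sets $O_t$. Therefore

$$\sum_t\sum_jz_ju_j^t\le H\|\mathbf z\|_1,\quad \sum_tp_t\le\bar\Delta,\quad \sum_t|O_t|\le H\|\mathbf z\|_0,\quad \sum_t\|\mathbf z_{O_t}\|^2\le H\|\mathbf z\|^2 .$$

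In each of these four sums over $t$, fewer than $T/5$ terms exceed $5/T$ times the right-hand side. Fix a step $t$ at which none of the four does. The merits vanish on $W_0$, so Lemma III.1(b) gives

$$\Delta(W_T)\le\Delta(W_t)\le\gamma\sum_jz_ju_j^t+\sum_{j\in O_t}z_jv_j^t.\tag{7}$$

The first term is at most

$$\frac{5\gamma H\|\mathbf z\|_1}T\le\frac16\sqrt{\bar\Delta/\Gamma}\,\sqrt{2\Gamma\bar\Delta}<\frac{\bar\Delta}4 .$$

It remains to bound the second term by $\bar\Delta/4$.

*Case (i).* An index of largest merit belongs to $W_{t+1}$. By Lemma III.1(c), $\max_j(v_j^t)^2\le2p_t\le10\bar\Delta/T$. This is at most $\gamma^2$, because $T^3\ge(40H)^3\Gamma\ge9000H^2\Gamma$. Hence $O_t$ is empty.

*Case (ii).* We have $|O_t|\le5Hs/T<1$, so $O_t$ is empty.

*Case (iii).* We have $|O_t|\le5Hs/T\le k\le s$. The indices of the $k$ largest merits belong to $W_{t+1}$, so Lemma III.1(c) gives

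$$\sum_{j\in O_t}(v_j^t)^2\le2\rho p_t\le\frac{10\rho\bar\Delta}T.$$

Also, $\|\mathbf z_{O_t}\|^2\le10H\bar\Delta/(\mu T)$. By the Cauchy–Schwarz inequality, the second term of (7) is at most $10\bar\Delta\sqrt{H\rho/\mu}/T\le\bar\Delta/4$. ∎

### C. Proof of Lemma III.3

The greedy part of line 6 adds at most $kT\le41HkD\le82H\Gamma$ indices. We must count the indices that reach their thresholds. Let $\mathbf c$ be the final vector of accumulated merits, and write $\mathbf y_t=\mathbf y(W_t)$.

*Step 1: approximating one vector.* Let $\mathbf w\in\mathbb R^m$ and $\eta>0$. Start with $\hat{\mathbf w}=0$. While some $j$ has $|\mathbf a_j^\top(\mathbf w-\hat{\mathbf w})|>\eta$, add $\pm\eta\mathbf a_j$ to $\hat{\mathbf w}$, using the sign of that inner product. Each addition decreases $\|\mathbf w-\hat{\mathbf w}\|^2$ by more than $\eta^2$. We obtain a sum $\hat{\mathbf w}$ of at most $\|\mathbf w\|^2/\eta^2$ terms $\pm\eta\mathbf a_j$ such that $\|\mathbf A^\top(\mathbf w-\hat{\mathbf w})\|_\infty\le\eta$.

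*Step 2: approximating the trajectory.* Put $E=\lceil\log T\rceil$ and

$$\eta=\frac{\gamma}{TE}=\frac{\sqrt{\bar\Delta/\Gamma}}{30HE}.$$

Consider the dyadic intervals $I=[i2^e,(i+1)2^e]\subseteq[0,T-1]$ with integers $i\ge0$ and $0\le e<E$. There are fewer than $2T$ of them. For $I=[t,t']$, let $\mathbf w_I=\mathbf y_{t'}-\mathbf y_t$.

By Lemma III.1(a), the sum of $\|\mathbf w_I\|^2$ over the intervals of one length telescopes to at most $2\bar\Delta$. Applying Step 1 to every $\mathbf w_I$ therefore uses at most

$$Q=2E\bar\Delta/\eta^2=1800E^3H^2\Gamma$$

terms in total.

For $t<T$, the binary expansion of $t$ writes $\mathbf y_t-\mathbf y_0$ as a sum of at most $E$ vectors $\mathbf w_I$. Replacing each by $\hat{\mathbf w}_I$ defines $\hat{\mathbf y}_t$ with $\|\mathbf A^\top(\mathbf y_t-\hat{\mathbf y}_t)\|_\infty\le\gamma/T$. Set

$$\hat c_j=\sum_{t<T}\min\big\{(|\mathbf a_j^\top\hat{\mathbf y}_t|-\lambda)_+/\gamma,\ 1\big\}.$$

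Each summand differs from $\min\{v_j^t/\gamma,1\}$ by at most $1/T$, so $\|\hat{\mathbf c}-\mathbf c\|_\infty\le1$.

The vector $\hat{\mathbf c}$ is determined by $\mathbf y_0$ and a list of at most $Q$ triples (interval, column, sign). Let $\mathcal N$ be the set of vectors produced by all such lists. Then $|\mathcal N|\le(4nT+1)^Q$, and $\mathcal N$ does not depend on the levels.

*Step 3: a union bound.* Let $M'=\lceil\log(4\Lambda|\mathcal N|)\rceil$. For $\mathbf q\in\mathcal N$ and $1\le i\le\Lambda$, define the fixed set $S(\mathbf q,i)=\{j:q_j\ge4i-1\}$. Call $(\mathbf q,i)$ *bad* if this set contains at least $M'$ indices of level $i$ and none of lower level.

Condition on which indices of $S(\mathbf q,i)$ have level at most $i$. Each of them has level exactly $i$ independently with probability $1/2$. Hence a given pair is bad with probability at most $2^{-M'}$, and with probability at least $3/4$ no pair is bad.

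Assume that no pair is bad, and take $\mathbf q=\hat{\mathbf c}$. An index of level below $i$ has $c_j\le4i-3$ by (3), so it is not in $S(\hat{\mathbf c},i)$. An index of level $i$ that reaches its threshold has $c_j\ge4i$, so it is in $S(\hat{\mathbf c},i)$. Thus fewer than $M'$ indices of level $i$ reach their thresholds.

The expected number of indices of level 0 is $n2^{-\Lambda}\le1$. With probability at least $3/4$, there are at most three. Consequently, with probability at least $1/2$,

$$|W_T\setminus W_0|\le82H\Gamma+3+\Lambda M'=O\big(\Gamma\log^7(2n\Gamma)\big).$$

The last step uses $T\le82H\Gamma$, which makes each of $\Lambda$, $H$, $E$ and $\log(4nT+1)$ of order at most $\log(2n\Gamma)$. ∎

### D. Proofs of Theorem III.4 and Corollary III.5

The working set has at most $s+JM$ elements, and $s+JM\le\bar s$ for a suitable $C_0$. Every restricted minimizer satisfies $F(\mathbf x(W))\le F(0)$. Condition b therefore gives, for each working set,

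$$\|\mathbf x(W)-\mathbf x^*\|^2\le2\Delta(W)/\mu.\tag{8}$$

We show that the algorithm maintains $\Delta(W)\le\bar\Delta$.

*Initialization.* Let $v=\max_jv_j(\emptyset)$. By (8), $\|\mathbf x^*\|_1^2\le2\Gamma\Delta(\emptyset)$. Lemma III.1(b) then gives $\Delta(\emptyset)\le2\Gamma v^2$, and Lemma III.1(c) gives $v^2\le2\Delta(\emptyset)$. The initial bound thus satisfies $\Delta(\emptyset)\le\bar\Delta\le4\Gamma\Delta(\emptyset)$. If it is zero, then (8) shows that $\mathbf x^*=0$.

*Epochs.* The vector $\mathbf x(W_0)$ vanishes outside $W_0$, so (8) gives $\|\mathbf z\|^2\le2\bar\Delta/\mu$ and $\|\mathbf z\|_1^2\le2\Gamma\bar\Delta$. By the definition of $D$, one of the three cases of Lemma III.2 applies. Every completed epoch therefore halves the bound.

*Pruning.* Let $\mathbf x=\mathbf x(W)$, and let $\mathbf x'$ keep its $s$ largest entries. Since $\mathbf x^*$ has at most $s$ nonzero entries, $\|\mathbf x'-\mathbf x\|\le\|\mathbf x^*-\mathbf x\|$. Hence $\|\mathbf x'-\mathbf x^*\|\le2\|\mathbf x-\mathbf x^*\|$.

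Apply (5) for the full index set, with minimizer $\mathbf x^*$. Its summands are nonnegative and vanish when $x_j=0$. Their sum at $\mathbf x'$ is therefore at most their sum at $\mathbf x$, which is at most $\Delta(W)$. As $\mathbf x'-\mathbf x^*$ has at most $2s$ nonzero entries, (4) and (8) give

$$F(\mathbf x')-F(\mathbf x^*)\le\tfrac12\|\mathbf x'-\mathbf x^*\|_1^2+\Delta(W)\le4s\|\mathbf x-\mathbf x^*\|^2+\Delta(W)\le9\Gamma\Delta(W).$$

This justifies line 4.

*Accuracy.* Each pass through lines 3–4 multiplies $\bar\Delta$ by $9\Gamma2^{-J}\le1/(9\Gamma)$. At the end,

$$\Delta(W)\le\frac{4\Gamma\varepsilon^2}{81\Gamma^2}\,\Delta(\emptyset)\le\frac{\varepsilon^2}\Gamma\Delta(\emptyset).$$

By (6), $\Delta(\emptyset)\le s\|\mathbf x^*\|^2/2$. Together with (8), this gives $\|\mathbf x(W)-\mathbf x^*\|^2\le\varepsilon^2\|\mathbf x^*\|^2$.

*Iterations.* The algorithm evaluates the loss only at points supported on active indices. A step that adds $r$ indices takes at most $\lceil r/P\rceil$ iterations, so one attempt at an epoch takes at most $M/P+T$. Since $1\le D\le s$, we have $kD\le2s\le2\Gamma$. By Lemma III.3, an epoch needs at most two attempts in expectation. There are $O(\log(2\Gamma/\varepsilon))$ epochs, and the theorem follows. ∎

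For the corollary, start from $W=\emptyset$. For $i=0,1,\dots$, run an epoch with

$$\bar\Delta=R^2/2^{i+1},\qquad \Gamma=2^i,\qquad D=\Gamma^{1/3},\qquad k=1,$$

and stop when the bound is at most $\varepsilon$. The initial bound is valid by (6). We always have $\|\mathbf z\|_1^2\le R^2=2\Gamma\bar\Delta$, so Lemma III.2(i) and Lemma III.3 apply. Every epoch that is run has $\Gamma<R^2/\varepsilon$. Summing $2(M/P+T)$ over the epochs proves the claim. ∎

### E. Proofs of Theorem IV.1 and Corollary IV.2

The hypothesis implies that $P\tau\le s/(288\mu)$ or $\tau\le D/24$. For each case, we construct a random problem on which every deterministic method fails with probability at least $3/4$. Averaging over a method's random choices then yields one problem on which that method fails with this probability.

Each construction is padded to $n$ columns by *dummy* columns, which are orthonormal and orthogonal to everything else, including $\mathbf b$. Their solution entries are zero.

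**Case 1: $P\tau\le s/(288\mu)$.** Let $q=\lfloor1/\mu\rfloor\ge2$ and $w=\lfloor s/2\rfloor$, so that $s/(6\mu)\le wq\le n$. Take $w$ mutually orthogonal groups of $q$ columns. In each group, independently choose a uniformly random pair $\{p,p'\}$ of indices, and set

$$\mathbf a_j=\frac{\mathbf g}{\sqrt q}+\sqrt{1-\frac1q}\;\mathbf f_j .$$

Here $\mathbf f_{p'}=-\mathbf f_p$, and $\mathbf g$ and the $\mathbf f_j$ with $j\ne p'$ are orthonormal. The group contributes $(2/\sqrt q+\lambda\sqrt q)\,\mathbf g$ to $\mathbf b$.

*Spectrum.* Within a group, let $\mathbf x'$ collect the entries outside the pair, and let $X$ be the sum of all entries. Then

$$\|\mathbf A\mathbf x\|^2=\frac{X^2}q+\frac{q-1}q\big((x_p-x_{p'})^2+\|\mathbf x'\|^2\big)\le3\|\mathbf x\|^2.$$

Moreover, $(x_p+x_{p'})^2\le2X^2+2(q-2)\|\mathbf x'\|^2$. Hence

$$\|\mathbf x\|^2\le X^2+\tfrac12(x_p-x_{p'})^2+(q-1)\|\mathbf x'\|^2\le q\|\mathbf A\mathbf x\|^2.$$

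The eigenvalues of $\mathbf A^\top\mathbf A$ therefore lie in $[\mu,3]$.

*Solution.* Let $\mathbf x^*$ equal 1 on the pairs and 0 elsewhere. In each group, the residual $\mathbf b-\mathbf A\mathbf x^*$ is $\lambda\sqrt q\,\mathbf g$, whose inner product with every column of the group is $\lambda$. So $\mathbf x^*$ is the unique solution, and $\|\mathbf x^*\|^2=2w$.

*Information.* Neither $\|\mathbf b\|$ nor $\mathbf A^\top\mathbf b$ depends on the pairs. For $j$ outside the pair, $\mathbf A^\top\mathbf a_j$ equals 1 at $j$, equals $1/q$ elsewhere in the group, and vanishes outside the group. Say that a group is *hit* when a member of its pair is activated. Until then, its pair is uniform among the pairs of its inactive indices.

Reveal the activations one at a time, which only helps the method. If a group has not been hit and has fewer than $q/2$ active indices, its next activation hits with conditional probability at most $4/q$. At most $2P\tau/q$ groups receive more than $q/2$ activations. The expected number of hit groups is thus at most $6P\tau/q\le w/8$.

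With probability at least $3/4$, at least $w/2$ groups are not hit. The output vanishes on their pairs, so $\|\mathbf x-\mathbf x^*\|^2\ge w=\frac12\|\mathbf x^*\|^2$.

**Case 2: $\tau\le D/24$.** If $\tau=0$, Case 1 applies, so assume $D\ge24$. Let $K$ be the largest even integer with $K\le D/6$. Then $K\ge D/12$ and $\tau\le K/2$. Put $w=\lceil9K^2\mu\rceil\le\max\{1,18K^2\mu\}$. The definition of $D$ gives $2w\le\rho$ and $Kw\le s$.

Using orthonormal vectors $\mathbf e_{t,i}$ and $\mathbf g_0,\dots,\mathbf g_K$, define $K$ layers of $w$ unit columns:

$$\mathbf a_{t,i}=\sqrt\mu\,\mathbf e_{t,i}+\sigma(\mathbf g_{t-1}-\mathbf g_t),\qquad \sigma^2=\frac{1-\mu}2,\qquad 1\le t\le K,\quad 1\le i\le w.$$

Place them at uniformly random distinct positions among the $n$ columns, and let $\mathbf b=\alpha\mathbf g_0$ with $\alpha>0$.

*Spectrum.* For $\mathbf x$ supported on the layers,

$$\mu\|\mathbf x\|^2\le\|\mathbf A\mathbf x\|^2\le(\mu+4\sigma^2w)\|\mathbf x\|^2\le2w\|\mathbf x\|^2.$$

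The eigenvalues lie in $[\mu,\rho]$, and the unique solution has at most $Kw\le s$ nonzero entries.

*Solution.* First take $\lambda=0$ and $\alpha=1$. By symmetry, $x^*_{t,i}=\xi_t/(\sigma w)$, where $\xi_1,\dots,\xi_K$ minimize

$$\sum_{t=0}^K(\xi_t-\xi_{t+1})^2+\theta\sum_{t=1}^K\xi_t^2,\qquad \xi_0=1,\quad \xi_{K+1}=0,$$

with $\theta=\mu/(\sigma^2w)\le4/(9K^2)\le(K+1)^{-2}$. Thus $\xi_t$ is proportional to $\sinh((K+1-t)\omega)$, where $\cosh\omega=1+\theta/2$. In particular, $\omega\le\sqrt\theta\le1/(K+1)$.

Since $u\le\sinh u\le1.2u$ on $[0,1]$, the layers $t>K/2$ carry a fraction of $\|\mathbf x^*\|^2$ that is at least

$$\frac1{1.44}\cdot\frac{\sum_{i\le K/2}i^2}{\sum_{i\le K}i^2}\ge\frac1{1.44\cdot8}>\frac1{12}.$$

For general $\lambda$, the solution is $\alpha$ times the solution for $\mathbf b=\mathbf g_0$ with penalty $\lambda/\alpha$. By strong convexity, the latter is continuous in $\lambda/\alpha$. We choose $\alpha$ large enough that the fraction still exceeds $1/12$.

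*Information.* The vector $\mathbf A^\top\mathbf b$ is determined by the positions of layer 1. For a column $j$ in layer $t$, the vector $\mathbf A^\top\mathbf a_j$ is determined by $j$ and the positions of layers $t-1$, $t$ and $t+1$. For a dummy column, it is the $j$th coordinate vector.

Simulate the method as follows. After iteration $i$, answer as if every active index outside layers $1,\dots,i$ were a dummy. By induction, the simulated set $V_i$ depends only on the positions of layers $1,\dots,i$. The simulation agrees with the real run as long as each $V_i$ avoids the layers above $i$.

Given the positions of layers $1,\dots,i$, each later column is uniform over at least $n-s$ positions. Using $\tau\le s/24$ and $n\ge Ps^3$, the probability that some $V_i$ with $i\le\tau$ meets a layer above $i$ is at most

$$\tau\cdot s\cdot\frac{P\tau}{n-s}\le\frac14 .$$

With probability at least $3/4$, the output therefore vanishes on all layers above $K/2$. In that event, $\|\mathbf x-\mathbf x^*\|^2>\|\mathbf x^*\|^2/12$. This proves the theorem. ∎

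For the corollary, apply the theorem with $\mu=1/2$ and $\rho=s=\min\{312P\tau,(312\tau)^3\}$. Then $D\ge s^{1/3}$, so $s/(\mu P)+D\ge312\tau$. By (5), with probability at least $3/4$,

$$F(\mathbf x)-F(\mathbf x^*)\ge\tfrac14\|\mathbf x-\mathbf x^*\|^2>\frac{\|\mathbf x^*\|^2}{64}\ge\frac{\|\mathbf x^*\|_1^2}{64s}.$$

Since $s\le312^3\min\{P\tau,\tau^3\}$, the claim follows. ∎
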